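\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Logarithmic Mistake Bounds for Multiclass Classification\\ Under Noisy Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear classification with $K$ classes when the learner sees only a randomly flipped bit saying whether its prediction was right. Agarwal and Manwani bounded the number of mistakes in excess of the hinge loss, and their bound grows at least as $T^{2/3}$ at constant noise rates. We give an algorithm whose excess is $O(D(K^2\ln K+\ln T)/\beta^2)$ in any dimension. Here $D$ is the squared norm of the comparator and $1-\beta$ is the sum of the two noise rates. A refined form of the bound is minimax optimal for long horizons, in $D$, $T$, $K$ and both noise rates, up to one factor $\ln K$ in the term that does not depend on $T$. The $\ln T$ term is caused by false negatives alone, and its coefficient does not depend on $K$. On separable data, the algorithm also tolerates unknown and changing noise rates. It can be implemented in polynomial time for fixed $K$ and $D$.
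\end{abstract}

\section{Introduction}
A recommender system shows one item and observes whether the user clicks on it. Kakade et al.\ \cite{kst} modeled this as multiclass classification with bandit feedback. Their Banditron is compared with the cumulative hinge loss $R_H$ of a linear classifier of squared norm $D$, and it makes $R_H+O(T^{2/3})$ mistakes in $T$ rounds. SOBA \cite{soba}, Gaptron \cite{gaptron} and Gappletron \cite{gappletron} are efficient algorithms that reduce the excess to $\tilde O(\sqrt T)$ for closely related surrogate losses. With no restriction on running time, Daniely and Helbertal \cite{dh} obtained an excess of $\tilde O(\sqrt{KDT})$ in general and $\tilde O(KD)$ mistakes on separable data. The results of Filmus et al.\ \cite{filmus} sharpen the latter to $O(KD)$.

Clicks, however, can be accidental or missing. Agarwal and Manwani \cite{am} introduced a model in which a wrong prediction is reported as right with probability $\rho_0$, and a right one is reported as wrong with probability $\rho_1$. Let $\beta=1-\rho_0-\rho_1$. Given the rates and an exploration probability $\gamma$, their algorithm RCNBF makes $M$ mistakes, where
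\begin{equation}\label{eq:am}
\E[M]\le R_H+\sqrt{A_1DR_H}+3\max\{A_1D,\sqrt{A_2DT}\}+\gamma T .
\end{equation}
The coefficients satisfy $A_1\ge 2K/\gamma$ and $A_2\ge\rho_0(1-\rho_0)K^2/(\beta^2\gamma)$. Whatever $\gamma$ is, the excess in \eqref{eq:am} is therefore $\Omega(\sqrt T)$, and it is $\Omega(T^{2/3})$ for any fixed $\rho_0>0$.

General tools give only a partial improvement. Running EXP4 \cite{exp4} on a cover of the linear classifiers, with the noisy bit as reward, gives an excess of order $\sqrt T$ up to logarithms. Bounds that charge for each corrupted bit \cite{filmus} become linear in $T$. Logarithmic or polylogarithmic bounds are known for realizable data when the learner sees a noisy version of the label itself \cite{bps,wgs}. These need different labels to produce different observation laws, which fails under bandit feedback when $K\ge3$.

We show that the optimal excess is logarithmic in $T$, with no separability assumption. Its dependence on the noise is described by two quantities:
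\begin{equation}\label{eq:VJ}
V=\frac{(1-\rho_0)(1-\rho_1)}{\beta^2},\qquad
J=\rho_0\ln\frac{\rho_0}{1-\rho_1}+(1-\rho_0)\ln\frac{1-\rho_0}{\rho_1}.
\end{equation}
They satisfy $1/J\le2V\le2/\beta^2$. When $\rho_1=0$ we have $J=\infty$ and read $1/J$ as $0$.

\paragraph{Key Contributions of the Paper:}
\begin{enumerate}
\item We give an algorithm which, in the setting of \eqref{eq:am} and for $D\ge1$, satisfies
\[
\E[M]\le R_H+O\Big(K^2VD\ln K+\frac{D\ln T}{J}\Big).
\]
It does not need to know $D$, and the examples may be chosen adaptively. The factor $K^2$ improves to $K/\eps$ if $R_H$ is replaced by $(1+\eps)R_H$ (Theorem~\ref{th:main}).
\item We prove a lower bound that matches this whole tradeoff, except for the factor $\ln K$ (Theorem~\ref{th:lower}).
\item On separable data, we obtain a logarithmic bound when the noise rates change adversarially and only an upper bound on them is known (Theorem~\ref{th:unknown}).
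\end{enumerate}
The improvement has a computational price. RCNBF takes $O(Kd)$ time per round in dimension $d$. Our implementation is polynomial in $d$ and $T$ for fixed $K$ and $D$, but it is exponential in $D$ (Theorem~\ref{th:finite}).

\section{Multiclass Classification}
Let $K\ge2$. Examples $(\x,y)\in\mathbb R^d\times[K]$ satisfy $\norm{\x}\le1$. A matrix $W\in\mathbb R^{K\times d}$ assigns the scores $W\x$. The margin of label $j$ in a score vector $s$ is $m_j(s)=s_j-\max_{k\ne j}s_k$, and the multiclass hinge loss is
\[
L_H(W,(\x,y))=[1-m_y(W\x)]_+ .
\]

\subsection*{Online Multiclass Classification: Noisy Bandit Feedback Case}
In round $t$, an adversary chooses $(\x^t,y^t)$. The learner sees $\x^t$, predicts $\tilde y^t$, and receives a bit $f^t_\rho$. Conditionally on everything so far, this bit has law $P_1=\mathrm{Bernoulli}(1-\rho_1)$ if $\tilde y^t=y^t$, and law $P_0=\mathrm{Bernoulli}(\rho_0)$ otherwise. We assume $\beta>0$ and write $\E_1,\E_0$ for expectations under the two laws. Note that $J=\KL(P_0\|P_1)$.

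For a comparator $W^*$, fixed in advance and unknown to the learner, put
\[
M=\sum_{t=1}^T\I[\tilde y^t\ne y^t],\qquad R_H=\sum_{t=1}^TL_H(W^*,(\x^t,y^t)).
\]
Mistakes are thus counted against the true labels. The adversary may be \emph{adaptive}: it may use past predictions and feedback. A \emph{fixed sequence}, as in \cite{am}, is a special case in which $R_H$ is not random. The data are \emph{separable} if $R_H=0$. Throughout, $C$ and $c$ denote positive universal constants, which we do not optimize.

\section{Learning Using Noisy Bandit Feedback}
RCNBF pays for exploration and for the variance of its update in every round, even when its classifier is already correct. To avoid both costs, we stop exploring once the learner is confident. We then use the feedback on the predicted label to test whether that confidence is justified.

\subsection*{Proposed Approach}
We use two functions of the feedback bit. The first is the unbiased estimator $h(f)=(f-\rho_0)/\beta$ of \cite{am,ndrt}. Let $S=\rho_1(1-\rho_1)/\beta^2$. All proofs are in the appendix.

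\begin{lemma}\label{lm:h}
We have $\E_1h=1$, $\E_0h=0$ and $\E_1(1-h)^2=S$. Also $|h|,|1-h|\le1/\beta\le V$, and the second moments of $h$ and $1-h$ are at most $V$ under both laws. Finally,
\[
J\ge\frac1{2V},\qquad \sum_{f\in\{0,1\}}\Big(\sqrt{P_0(f)}-\sqrt{P_1(f)}\Big)^2\le\frac2V .
\]
\end{lemma}

The second is a damped likelihood ratio.

\begin{lemma}\label{lm:phi}
Suppose $\rho_1>0$. Let $\phi(f)=\frac45+\frac15P_0(f)/P_1(f)$ and $\lambda=\frac12\E_0\ln\phi$. Then
\[
\frac J{10}\le\lambda\le\frac J2,\qquad \E_1\phi=1,\qquad \E_0\phi=1+\frac1{5S},\qquad \E_1\ln\phi\ge-\frac\lambda2,\qquad SJ\le1 .
\]
\end{lemma}

Fix $\eps\in[0,1]$ and put $K_\eps=\min\{K,1/\eps\}$, with $K_0=K$. Let $n$ be the least positive integer such that $2^{-n}\le\max\{1/(256K),\eps/2\}$. Then $2^n\le512K_\eps$.

The algorithm keeps a distribution $\pi_i$ over $K\times d$ matrices at each \emph{level} $i=0,\dots,n$. Levels $1,\dots,n$ look for the label at different margin scales. They have scales $\theta_i$, weights $\alpha_i$ and tolerances $\delta_i$ given by
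\[
\theta_i=2^{-i},\qquad \alpha_i=\theta_i\ \ (i<n),\qquad \alpha_n=2\theta_n,\qquad \delta_i=\delta:=\frac1{512K}.
\]
Thus $\sum_{i=k}^n\alpha_i=2\theta_k$, and the weights sum to one. Level $0$ decides when the other levels are updated. It has $\theta_0=1/2$ and $\delta_0=1/(4T)$, and it is omitted if $\rho_1=0$. Under the initial distribution $\pi_i^1$, the entries are independent $N(0,\sigma_i^2)$ variables, where
\begin{equation}\label{eq:sigma}
\sigma_i^2=\frac{\theta_i^2}{128\ln(16K/\delta_i)}.
\end{equation}

On the current instance $\x$, a matrix $G$ at level $i$ \emph{votes} for $j$, written $c_i(G)=j$, if $m_j(G\x)>\frac34\theta_i$. At most one label qualifies. If none does, $G$ abstains and $c_i(G)=\bot$. Algorithm~\ref{alg} uses the votes to choose among three kinds of rounds.

\begin{algorithm}[ht]
\caption{Layered Voting under Noisy Feedback (LVNF)}\label{alg}
\textbf{Input:} $\rho_0,\rho_1,\eps,T$.\\
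\textbf{Initialize:} $\pi_i=\pi_i^1$; \ $\tau=SJ/8$; \ $\eta_0=\lambda$; \ $\eta_1=\dots=\eta_n=\eta:=2^{-15}/(KV)$.
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Receive $\x^t$ and set all gain functions $g_i$ to zero.
\STATE For $j\in[K]$, set $a_j=\pi_0(c_0\ne j)$ and $u_j=\sum_{i=1}^n\alpha_i\pi_i(c_i=j)$. Set $U=\sum_ju_j$.
\IF{level $0$ is present and $a_j\le\tau$ for some $j$}
\STATE \textbf{Trust.} Predict $j$. Set $g_0(G)=\lambda^{-1}\ln\phi(f_\rho^t)\,\I[c_0(G)\ne j]$.
\ELSIF{$u_j\ge63/64$ for some $j$}
\STATE \textbf{Check.} Predict $j$. Set $g_0(G)=-\frac1{64}\I[c_0(G)\ne j]$.
\STATE For $i\ge1$, set $g_i(G)=2(1-h(f_\rho^t))\,\I[c_i(G)\ne j]$.
\ELSE
\STATE \textbf{Explore.} Set $q_j=\big[u_j-\frac14(U-u_j)+\frac U{128}\big]_+$ and $p_j=q_j+\frac1K\big(1-\sum_kq_k\big)$.
\STATE Predict $\tilde y^t\sim p$. Set $z=h(f_\rho^t)-\frac14(1-h(f_\rho^t))$.
\STATE For $i\ge1$, set $g_i(G)=(z/p_{\tilde y^t})\,\I[c_i(G)=\tilde y^t]$.
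\ENDIF
\STATE At each level, multiply $\pi_i(dG)$ by $\exp(\eta_ig_i(G))$ and normalize.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Exploration forces levels $1,\dots,n$ to use a learning rate of order $1/(KV)$. These levels are frozen in Trust rounds, so they can afford a tolerance that does not depend on $T$. Level $0$ needs a tolerance of order $1/T$, but it never uses importance weights, so its learning rate can be of order $J$. This is why $K$ and $\ln T$ appear in separate terms of the bound.

Several ingredients come from earlier work. Exponential weights with importance weighting is from \cite{exp4}, and abstaining experts are from \cite{fssw}. Comparing a Gaussian prior with its shift is the device behind PAC-Bayes margin bounds \cite{lst}. Paying for variance with the gap between the surrogate loss and the mistake probability is the idea of Gaptron \cite{gaptron}. Our contribution is the division into levels and the three rules that couple them.

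\subsection*{Mistake Bound Analysis of LVNF}
Call $G$ \emph{close} on $\x$ at level $i$ if $\norm{(G-W^*)\x}_\infty<\theta_i/8$. Call fixed distributions $Q_0,\dots,Q_n$ \emph{faithful} if, for each $i$ and each instance that the adversary may present, $G\sim Q_i$ is close with probability at least $1-\delta_i$. We first relate the votes of faithful distributions to the hinge loss.

\begin{lemma}\label{lm:votes}
Let the $Q_i$ be faithful. For an example $(\x,y)$, put $m=m_y(W^*\x)$, $\ell=[1-m]_+$, $v_j=\sum_{i=1}^n\alpha_iQ_i(c_i=j)$ and $a_j^*=Q_0(c_0\ne j)$. Then:
\begin{enumerate}
\item[(a)] $\sum_{j\ne y}v_j\le4[-m]_++\delta$.
\item[(b)] If $m\ge\theta_n$, then $v_y\ge1-\ell-\delta$.
\item[(c)] $a_y^*\le2\ell+\delta_0$. If $m\ge-1/4$, then $a_j^*\ge3/4$ for every $j\ne y$.
\end{enumerate}
\end{lemma}

The next lemma is the main step. It holds for arbitrary initial distributions.

\begin{lemma}\label{lm:general}
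For any initial distributions $\pi_i^1$ and any faithful $Q_i$, LVNF satisfies
\[
\E[M]\le(1+\eps)\E[R_H]+\frac1\eta\sum_{i=1}^n\alpha_i\KL(Q_i\|\pi_i^1)+\frac{10}J\KL(Q_0\|\pi_0^1)+\frac14 .
\]
\end{lemma}

\begin{theorem}[Mistake Bound]\label{th:main}
Let $\rho_0+\rho_1<1$ and $\eps\in[0,1]$. For every adaptive adversary and every $W^*$ with $\norm{W^*}_F^2\le D$, LVNF satisfies
\[
\E[M]\le(1+\eps)\E[R_H]+CD\Big(KK_\eps V\ln K+\frac{\ln T}J\Big)+1 .
\]
\end{theorem}

For comparison with \eqref{eq:am}, we state three consequences for fixed sequences and $D\ge1$.

\begin{corollary}[Arbitrary Noise Case]\label{co:any}
With $\eps=0$,
\[
\E[M]\le R_H+O\big(D(K^2\ln K+\ln T)/\beta^2\big).
\]
Let $A=KVD\ln K$. If $D$ and a bound $R\ge R_H$ are known, a suitable $\eps$ gives
\[
\E[M]\le R_H+O\big(\sqrt{AR}+A+D\ln T/J\big).
\]
\end{corollary}

\begin{corollary}[No False Negatives, $\rho_1=0$]\label{co:one}
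With $\eps=0$, for all $T$,
\[
\E[M]\le R_H+O\big(K^2D\ln K/(1-\rho_0)\big).
\]
\end{corollary}

\begin{corollary}[Fixed Dimension Case]\label{co:dim}
If $D$ is known, then $\eps=0$ and a different choice of $\pi_0^1$ give, for all $T$,
\[
\E[M]\le R_H+O\big(K^2VD\ln K+Kd\ln(1+D)/J\big).
\]
\end{corollary}

\subsection*{Lower Bound}
Both terms of Theorem~\ref{th:main} are needed in a bound that does not depend on the dimension.

\begin{theorem}[Lower Bound]\label{th:lower}
Let $\rho_0+\rho_1<1$, $\eps\in[0,1]$, $D\ge10$, $T\ge(KVD)^8$ and $d>T$. The following hold for every randomized learner, even one that knows all these parameters.
\begin{enumerate}
\item[(a)] For some $W^*$ with $\norm{W^*}_F^2\le D$ and some fixed sequence with $R_H=0$,
\[
\E[M]\ge cD\Big(KV+\frac{\ln T}J\Big).
\]
\item[(b)] For some $W^*$ with $\norm{W^*}_F^2\le D$ and some adaptive adversary,
\[
\E[M]\ge(1+\eps)\E[R_H]+cD\Big(KK_\eps V+\frac{\ln T}J\Big).
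\]
\end{enumerate}
\end{theorem}

The first term is the cost of finding an unknown label. Its proof adapts the noise-free construction with repeated orthogonal instances \cite{dh,bpstwz}. The second is the cost of noticing that a usually correct label has become wrong. Its proof uses the tradeoff between delay and false alarms that is familiar from change detection \cite{lorden}.

\subsection*{Learning Without Noise Rate Estimation}
Like \eqref{eq:am}, Theorem~\ref{th:main} assumes known rates. Agarwal and Manwani also propose a variant that estimates them, but give no mistake bound for it. On separable data, an upper bound on the rates is enough.

\begin{theorem}\label{th:unknown}
Suppose that, along with each example, the adversary chooses a hidden flip probability in $[0,\rho]$ for each possible prediction. Here $\rho\in[1/4,1/2)$ is known. Put $\beta=1-2\rho$, and run LVNF with $\rho_0=\rho_1=\rho$, $\eps=1$, and $\delta$ lowered to $2^{-14}\beta/K$. If some $W^*$ with $\norm{W^*}_F^2\le D$ has zero hinge loss on all examples, then
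\[
\E[M]\le\frac{CD}{\beta^2}\Big(K\ln\frac K\beta+\ln T\Big).
\]
\end{theorem}

Smaller noise levels are covered by taking $\rho=1/4$. Theorem~\ref{th:lower}(a), with both rates equal to $\rho$, shows that the bound is optimal except for the factor $\ln(K/\beta)$.

\section{Implementation}
The distributions $\pi_i$ can be replaced by finite lists of weighted matrices, sampled before the first round.

\begin{theorem}\label{th:finite}
Suppose $D\ge1$ is known. There is a version of LVNF that satisfies the bound of Theorem~\ref{th:main}, with a larger $C$, on every fixed sequence, and uses $d\,\big(K^{K_\eps^2}T\big)^{O(D)}$ real operations per round.
\end{theorem}

For constant $\eps>0$, which suffices for separable data, the cost is $d(KT)^{O(D)}$. We report no experiments.

\section{Conclusion and Future Work}
For long horizons and unrestricted dimension, the minimax excess of mistakes over the hinge loss under noisy bandit feedback is of order $D(K^2V+\ln T/J)$, up to a factor $\ln K$ in the first term. We leave open whether this factor is needed. Our $K^2$ lower bound uses an adaptive adversary, so fixed non-separable sequences may allow a smaller power of $K$. We also do not treat unknown rates on non-separable data, or algorithms whose running time is polynomial in $D$.

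\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lm:h}}
The means, the value of $\E_1(1-h)^2$, and the bound $1/\beta$ follow from the definition of $h$. Since $V\beta^2=\beta+\rho_0\rho_1$, we have $V\ge1/\beta$. Using $\beta\le1-\rho_1$,
\[
\E_1(1-h)^2\le\E_1h^2=\frac{\beta^2+\rho_1(1-\rho_1)}{\beta^2}\le\frac{(1-\rho_1)(\beta+\rho_1)}{\beta^2}=V .
\]
Symmetrically, $\E_0h^2\le\E_0(1-h)^2\le V$. Next,
\[
J=\int_{\rho_0}^{1-\rho_1}\frac{p-\rho_0}{p(1-p)}\,dp\ge\frac{\beta^2}{2(1-\rho_1)(1-\rho_0)}=\frac1{2V}.
\]
Finally, $(\sqrt a-\sqrt b)^2\le(a-b)^2/\max\{a,b\}$. So the sum in the lemma is at most $\beta^2/(1-\rho_1)+\beta^2/(1-\rho_0)\le2/V$. \qed

\subsection{Proof of Lemma~\ref{lm:phi}}
Let $\bar P=\phi P_1=\frac45P_1+\frac15P_0$. This is a probability distribution, so $\E_1\phi=1$. We have $2\lambda=J-\KL(P_0\|\bar P)$, and $0\le\KL(P_0\|\bar P)\le\frac45J$ by convexity. This gives the bounds on $\lambda$. The bound on $\E_1\ln\phi$ follows from
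\[
0\le\KL(\bar P\|P_1)=\tfrac45\E_1\ln\phi+\tfrac25\lambda .
\]
Lastly, $\E_0[P_0/P_1]-1=\beta^2/(\rho_1(1-\rho_1))=1/S$. This gives $\E_0\phi$, and it gives $J\le1/S$ because $\ln x\le x-1$. \qed

\subsection{Proof of Lemma~\ref{lm:votes}}
If $G$ is close at level $i$, then $|m_j(G\x)-m_j(W^*\x)|<\theta_i/4$ for all $j$. Also $m_j(W^*\x)\le-m$ for $j\ne y$. Hence a close $G$ has two properties:
\begin{enumerate}
\item[(i)] it votes for $y$ if $m\ge\theta_i$;
\item[(ii)] it can vote for a label other than $y$ only if $\theta_i<-2m$.
\end{enumerate}

For (a), the levels $i\ge1$ with $\theta_i<-2m$, if there are any, form a range $k,\dots,n$. Their total weight is $2\theta_k<-4m$. Matrices that are not close contribute at most $\delta$.

For (b), let $k\ge1$ be the least index with $\theta_k\le m$. By (i), $v_y\ge2\theta_k-\delta$. Either $k=1$ and $2\theta_k=1$, or $2\theta_k=\theta_{k-1}>m$. In both cases $2\theta_k\ge\min\{1,m\}=1-\ell$.

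For (c), if $m\ge1/2$ then $a_y^*\le\delta_0$ by (i), and otherwise $2\ell>1$. If $m\ge-1/4$, then (ii) gives $a_j^*\ge1-\delta_0\ge3/4$ for $j\ne y$. \qed

\subsection{Proof of Lemma~\ref{lm:general}}
Let $\pi_i^t$ and $g_i^t$ be the distributions and gains of round $t$. Define the progress in that round by
\[
\Gamma_i^t=\E_{Q_i}g_i^t-\frac1{\eta_i}\ln\E_{\pi_i^t}e^{\eta_ig_i^t},\qquad
\Gamma^t=\Gamma_0^t+\sum_{i=1}^n\alpha_i\Gamma_i^t .
\]
If $\rho_1=0$, put $\Gamma_0^t=0$. The normalizing constants telescope. For bounded $F$ we have the variational inequality $\E_QF-\ln\E_\pi e^F\le\KL(Q\|\pi)$. Therefore, on every run,
\begin{equation}\label{eq:tele}
\sum_t\Gamma_i^t=\E_{Q_i}\sum_tg_i^t-\frac1{\eta_i}\ln\E_{\pi_i^1}e^{\eta_i\sum_tg_i^t}\le\frac{\KL(Q_i\|\pi_i^1)}{\eta_i}.
\end{equation}

Now fix a round, condition on the past and on the current example $(\x,y)$, and drop the index $t$. In the notation of Lemma~\ref{lm:votes}, we will show that
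\begin{equation}\label{eq:step}
\Pr(\tilde y\ne y)\le(1+\eps)\ell+\E\Gamma+\delta_0 .
\end{equation}
Summing \eqref{eq:step} over $t$ and using \eqref{eq:tele} and $\lambda\ge J/10$ then proves the lemma.

We use one further fact. Since $e^x\le1+x+x^2$ for $|x|\le1$, for $i\ge1$ we have
\begin{equation}\label{eq:second}
\Gamma_i\ge\E_{Q_i}g_i-\E_{\pi_i}g_i-\eta\,\E_{\pi_i}g_i^2\qquad\text{whenever }\eta|g_i|\le1 .
\end{equation}

\paragraph{Trust rounds.} Only level $0$ changes, and
\begin{equation}\label{eq:trust}
\lambda\Gamma=a_j^*\ln\phi-\ln\big(1+a_j(\phi-1)\big)\ge a_j^*\ln\phi-a_j(\phi-1).
\end{equation}
If $j=y$, Lemmas~\ref{lm:phi} and \ref{lm:votes}(c) give $\E\Gamma\ge-a_y^*/2\ge-\ell-\delta_0$, as required.

If $j\ne y$, then $a_j\le SJ/8$ and $\lambda\ge J/10$ give
\[
\E\Gamma\ge2a_j^*-\frac{a_j}{5S\lambda}\ge2a_j^*-\frac14 .
\]
When $m\ge-1/4$, this exceeds $1$ by Lemma~\ref{lm:votes}(c). When $m<-1/4$, it exceeds $m=1-\ell$. So \eqref{eq:step} holds.

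\paragraph{Check rounds.} Suppose first that level $0$ is present, so that $a_j>SJ/8$. We use $-\ln(1-x)\ge x$ and $1-e^{-x}\ge x/(1+x)$ to get
\[
\Gamma_0=-\frac{a_j^*}{64}-\frac1\lambda\ln\big(1-a_j(1-e^{-\lambda/64})\big)
\ge-\frac{a_j^*}{64}+\frac{a_j}{64+\lambda}
\ge-\frac{a_j^*}{64}+\frac S{1032V}.
\]
The last step uses $64+\lambda\le129VJ$, which follows from $2VJ\ge1$, $\lambda\le J/2$ and $V\ge1$. If level $0$ is absent, then $S=0$, and the final bound holds with $a_j^*$ read as $0$.

For $i\ge1$ we have $\eta|g_i|\le2\eta V\le1$. Applying \eqref{eq:second} and $1-u_j\le1/64$, we obtain
\begin{equation}\label{eq:check}
\Gamma\ge2(1-h)(u_j-v_j)-\frac\eta{16}(1-h)^2-\frac{a_j^*}{64}+\frac S{1032V}.
\end{equation}
If $j=y$, the first term has mean zero. The second has mean $-\eta S/16$, which the last term outweighs. Hence $\E\Gamma\ge-a_y^*/64\ge-\ell-\delta_0$.

If $j\ne y$, then
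\[
\E\Gamma\ge2(u_j-v_j)-\frac{\eta V}{16}-\frac1{64}\ge\frac{31}{16}-2v_j .
\]
When $m\ge-1/16$, Lemma~\ref{lm:votes}(a) gives $v_j\le\frac14+\delta$, so $\E\Gamma\ge1$. When $m<-1/16$, we have $\E\Gamma\ge-1/16>m=1-\ell$. So \eqref{eq:step} holds.

\paragraph{Explore rounds.} We first verify that $p$ is a probability vector. We have $U\le1$, and $u_j<63/64$ for all $j$. If at most one $q_j$ is positive, then $\sum_jq_j\le\frac{63}{64}+\frac1{128}=\frac{127}{128}$. If at least two are positive, then
\[
\sum_jq_j\le\tfrac54U-2\big(\tfrac14-\tfrac1{128}\big)U\le\tfrac{127}{128}.
\]
So $p$ is a probability vector, and $p_j\ge q_j+1/(128K)$.

Given $\tilde y=j$, the mean of $z$ is $1$ if $j=y$ and $-1/4$ otherwise. By Lemma~\ref{lm:h} and Minkowski's inequality, its second moment is at most $\frac{25}{16}V\le2V$. Also $\eta|g_i|\le\eta\cdot\frac54V\cdot128K\le1$. Thus \eqref{eq:second} gives
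\[
\E\Gamma\ge\Big(v_y-\frac14\sum_{j\ne y}v_j\Big)-\Big(u_y-\frac14(U-u_y)\Big)-2\eta V\sum_j\frac{u_j}{p_j}.
\]
The last subtracted term is at most $256\eta KVU=U/128$. The two subtracted terms therefore total at most $q_y\le p_y-1/(128K)$. Applying Lemma~\ref{lm:votes}(a,b) in the three cases $m\le0$, $0<m<\theta_n$ and $m\ge\theta_n$ shows that
\[
v_y-\frac14\sum_{j\ne y}v_j\ge1-\ell-\theta_n\I[0<m<\theta_n]-\frac54\delta .
\]
Since $\frac54\delta\le1/(256K)$, we conclude that
\begin{equation}\label{eq:explore}
\E\Gamma\ge(1-p_y)-\ell+\frac1{256K}-\theta_n\I[0<m<\theta_n].
\end{equation}
If $0<m<\theta_n$, then $\ell>1/2$, and the choice of $n$ gives $\theta_n\le1/(256K)+\eps\ell$. This proves \eqref{eq:step} in the last case. \qed

\subsection{Proof of Theorem~\ref{th:main}}
Let $Q_i$ be $\pi_i^1$ shifted by $W^*$. Under $Q_i$, each coordinate of $(G-W^*)\x$ is a centered Gaussian of variance at most $\sigma_i^2$. By \eqref{eq:sigma}, for every $\x$ in the unit ball,
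\begin{equation}\label{eq:far}
Q_i(G\text{ is not close on }\x)\le2K\exp\Big(-\frac{\theta_i^2}{128\sigma_i^2}\Big)=\frac{\delta_i}8 .
\end{equation}
So the $Q_i$ are faithful. Their divergences from the priors are
\begin{equation}\label{eq:kl}
\KL(Q_i\|\pi_i^1)=\frac{\norm{W^*}_F^2}{2\sigma_i^2}\le\kappa_i:=\frac{64D}{\theta_i^2}\ln\frac{16K}{\delta_i}.
\end{equation}
We have $\sum_{i=1}^n\alpha_i\theta_i^{-2}\le3\cdot2^n\le1536K_\eps$ and $\ln(16K/\delta)\le15\ln K$. Hence
\[
\frac1\eta\sum_{i=1}^n\alpha_i\kappa_i=O(DKK_\eps V\ln K).
\]
Since $1/J\le2V$, level $0$ contributes
\[
\frac{10\kappa_0}J=\frac{2560D\ln(64KT)}J=O\Big(DV\ln K+\frac{D\ln T}J\Big).
\]
The theorem now follows from Lemma~\ref{lm:general}. \qed

\subsubsection{Proofs of Corollaries~\ref{co:any}--\ref{co:dim}}
For Corollary~\ref{co:any}, use $1/J\le2V\le2/\beta^2$ in the first claim, and take $\eps=\min\{1,\sqrt{A/R}\}$ in the second. For Corollary~\ref{co:one}, use $V=1/(1-\rho_0)$ and $J=\infty$.

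For Corollary~\ref{co:dim}, let $\pi_0^1$ be uniform on a $\frac1{20}$-net of the Frobenius ball of radius $\sqrt D$. There is such a net with at most $(1+40\sqrt D)^{Kd}$ points. The net point nearest to $W^*$ is close on every instance, since $1/20<\theta_0/8$. Apply Lemma~\ref{lm:general} with $Q_0$ concentrated on that point and the other $Q_i$ as above. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Let $\e_0,\dots,\e_T$ be orthonormal. We give three constructions. Each draws $W^*$ at random before the game, so by averaging its bound holds for some fixed $W^*$. Each pads the sequence to length $T$ with the example $(\e_0,1)$, which will have zero hinge loss.

\paragraph{Finding one label.} Put $k=\lceil V/128\rceil\le V$ and $s=\lfloor3Kk/4\rfloor\ge Kk/2$. Suppose one instance is shown $s$ times, and its label $Y$ is uniform on $[K]$ and independent of the past. Let $F$ be the event that $Y$ is predicted fewer than $k$ times. We claim that
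\begin{equation}\label{eq:find}
\Pr(F)\ge1/8 .
\end{equation}

Generate in advance a list of feedback bits for each label, and read its next entry whenever that label is predicted. If all lists had law $P_0$, the predictions would be independent of $Y$. At most $s/k\le3K/4$ labels can be predicted $k$ or more times, so $F$ would have probability at least $1/4$.

In the real experiment, only the list of $Y$ has a different law, and $F$ depends on that list only through its first $k-1$ bits. Total variation is at most the Hellinger distance $(\sum(\sqrt P-\sqrt Q)^2)^{1/2}$, whose square is subadditive over products. By Lemma~\ref{lm:h}, the probability of $F$ changes by at most $\sqrt{2(k-1)/V}\le1/8$. This proves \eqref{eq:find}.

For $\mu\in[1/K,1]$, let $N=\lfloor(D-1)/\mu^2\rfloor\ge D/(2\mu^2)$. Draw independent uniform labels $Y_1,\dots,Y_N$, and let row $j$ of $W^*$ be
\[
\I[j=1]\,\e_0+\mu\sum_{i:\,Y_i=j}\e_i .
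\]
Then $\norm{W^*}_F^2\le D$, and the example $(\e_i,Y_i)$ has hinge loss $1-\mu$. Also $Ns\le DK^3V\le T$. The first two constructions use this comparator.

\paragraph{Construction 1: a fixed separable sequence.} Take $\mu=1$ and show each $(\e_i,Y_i)$ for $s$ consecutive rounds. On $F$, such a block contains at least $s-k+1\ge Kk/4$ mistakes. So $R_H=0$ and $\E[M]\ge NKk/32\ge cDKV$.

\paragraph{Construction 2: small margins.} Suppose $K_\eps\ge64$, and take $\mu=64/K_\eps$. Then $\mu K\ge64$ and $\eps\le\mu/2$. Show $(\e_i,Y_i)$ until it has been predicted correctly $k$ times or $s$ rounds have passed.

By \eqref{eq:find}, the length $L$ of the block satisfies $\E L\ge s/8\ge Kk/16$. Its contribution to $M-(1+\eps)R_H$ is at least
\[
L-k-(1+\eps)(1-\mu)L\ge\mu L/2-k .
\]
The mean of this is at least $\mu Kk/32-k\ge\mu Kk/64$. Summing over the $N$ blocks gives
\[
\E[M-(1+\eps)R_H]\ge\frac{DKk}{128\mu}\ge cDKK_\eps V .
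\]
If $K_\eps<64$, Construction 1 already gives this bound with a smaller $c$.

\paragraph{Construction 3: rare exceptions.} Assume $J<\infty$, and now put
\[
N=\Big\lfloor\frac{D-2}8\Big\rfloor\ge\frac D{18},\qquad B=\lceil\sqrt T\rceil\ge256,\qquad s=\Big\lceil\frac{\ln B}{8J}\Big\rceil .
\]
There are $N$ epochs, each consisting of $B$ blocks of $s$ rounds. They fit in the horizon: $1/J\le2V$ gives $s\le V\ln T$, so $NBs\le\frac14T^{5/8}\ln T\le T$.

Each block has its own index $i\ge1$ and repeats the instance $(\e_0+\e_i)/\sqrt2$. Independently for each epoch, with probability $1/2$ no block is exceptional, and otherwise one uniformly chosen block is. Exceptional blocks have label $2$, and all other blocks have label $1$.

Let row $1$ of $W^*$ be $\sqrt2\,\e_0$, let row $2$ be $2\sqrt2\sum_{i\text{ exceptional}}\e_i$, and let the other rows be zero. Every example has margin at least $1$, and $\norm{W^*}_F^2\le2+8N\le D$.

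Fix an epoch and condition on the history before it. Let $F_i$ be the event that the learner predicts a label other than $1$ somewhere in block $i$. Let $r_i$ be its probability when the epoch has no exception, and $r_i'$ its probability when block $i$ is exceptional. Let $r$ and $r'$ be the averages of these over the $B$ blocks. The expected number of mistakes in the epoch is at least
\begin{equation}\label{eq:epoch}
\tfrac12Br+\tfrac12s(1-r').
\end{equation}

The experiments defining $r_i$ and $r_i'$ agree until block $i$ begins. Within that block, $F_i$ depends on the feedback only through the first $s-1$ bits in the list of label $1$. These have law $P_0$ if the block is exceptional and $P_1$ if it is not. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing and joint convexity give
\[
r'\ln(1/r)-\ln2\le\mathrm{kl}(r',r)\le(s-1)J\le\tfrac18\ln B .
\]
If $r<B^{-1/2}$, this implies $r'\le\frac14+2\ln2/\ln B\le\frac12$. Hence \eqref{eq:epoch} is always at least $\min\{\sqrt B/2,s/4\}$.

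We have $s\ge\ln T/(16J)$, and also $\sqrt B\ge VT^{1/8}\ge\ln T/(16J)$. Summing over epochs gives $\E[M]\ge N\ln T/(64J)$, with $R_H=0$.

\medskip
Part (a) follows by choosing whichever of Constructions 1 and 3 gives the larger bound. Part (b) follows in the same way from Constructions 2 and 3. \qed

\subsection{Proof of Theorem~\ref{th:unknown}}
Compute $V,S,J,h,\phi$ from the nominal rates $\rho_0=\rho_1=\rho$. Then $S/V=\rho/(1-\rho)\ge1/3$, and $h^2,(1-h)^2\le V$ for both values of the bit. Given the prediction $j$, the actual mean of $h$ is $1+\xi_j$ if $j=y$ and $-\xi_j$ otherwise, where $0\le\xi_j\le1/(2\beta)$.

Take the shifted Gaussians $Q_i$ as before. Since $m\ge1$, Lemma~\ref{lm:votes} gives $v_y\ge1-\delta$, $\sum_{j\ne y}v_j\le\delta$ and $a_y^*\le\delta_0$. Relations \eqref{eq:tele}, \eqref{eq:trust} and \eqref{eq:check} hold for every value of the feedback. We show that in each round
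\begin{equation}\label{eq:step2}
\Pr(\tilde y\ne y)\le\E\Gamma+5V\delta_0 .
\end{equation}

\paragraph{Trust rounds.} Note that $\phi(1)<1<\phi(0)$. If $j=y$, lowering the flip probability lowers $\E\phi$, so $\E\phi\le1$. Also $\ln\phi\ge\ln\frac45\ge-\frac14$ and $1/\lambda\le20V$. Thus \eqref{eq:trust} gives $\E\Gamma\ge-5V\delta_0$.

If $j\ne y$, then $a_j^*\ge3/4$ and $a_j\le SJ/8\le1/8$. When the bit is $1$, concavity of the logarithm gives $\lambda\Gamma\le(a_j^*-a_j)\ln\phi(1)\le0$. At the nominal rate we showed that $\E\Gamma\ge1$, so $\Gamma$ is positive when the bit is $0$. Lowering the flip probability makes the bit $0$ more likely, so $\E\Gamma\ge1$ still holds.

\paragraph{Check rounds.} If $j=y$, the first term of \eqref{eq:check} has mean $-2\xi_y(u_y-v_y)\ge-\delta/\beta$. Therefore
\[
\E\Gamma\ge-2^{-15}-2^{-20}-\delta_0+\tfrac1{3096}\ge-\delta_0 .
\]
If $j\ne y$, then $u_j>v_j$ and $\E(1-h)\ge1$. So the earlier bound $\E\Gamma\ge1$ still holds.

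\paragraph{Explore rounds.} The bound on the second moment of $z$ is unchanged. The change in its means adds the following amount to the right side of \eqref{eq:explore}:
\[
\frac54\Big(\xi_y(v_y-u_y)+\sum_{j\ne y}\xi_j(u_j-v_j)\Big)\ge-\frac\delta\beta\ge-\frac1{256K}.
\]
Here we used $v_y>63/64>u_y$. Thus $\E\Gamma\ge1-p_y$.

\medskip
This proves \eqref{eq:step2}. Summing it and using \eqref{eq:tele} and \eqref{eq:kl} with $n=1$ gives
\[
\E[M]=O\big(DKV\ln(K/\beta)+DV\ln(KT)+V\big).
\]
An example of margin $1$ forces $D\ge1/2$, so the last term is absorbed. The claim follows from $V\le1/\beta^2$. \qed

\subsection{Proof of Theorem~\ref{th:finite}}
Let $\Pi_i$ be the Gaussian prior of \eqref{eq:sigma}, let $Q_i$ be its shift by $W^*$, and let $\kappa_i$ be as in \eqref{eq:kl}. At level $i$, draw
\[
N_i=\big\lceil24\,e^{\kappa_i}\delta_i^{-1}\ln\big(2(n+1)T^2\big)\big\rceil
\]
independent matrices from $\Pi_i$, and let $\pi_i^1$ be uniform on them. A round costs $O(Kd\sum_iN_i)$ operations. This is within the claimed bound, since $\kappa_0=O(D\ln(KT))$ and $\kappa_i=O(DK_\eps^2\ln K)$ for $i\ge1$.

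For the analysis only, let $\psi=dQ_i/d\Pi_i$, and mark each sampled $G$ independently with probability $\min\{1,e^{-\kappa_i}\psi(G)\}$. Under $Q_i$, the variable $\ln\psi$ is Gaussian with mean at most $\kappa_i$. So a sample is marked with probability at least
\[
e^{-\kappa_i}Q_i(\psi\le e^{\kappa_i})\ge e^{-\kappa_i}/2 .
\]
By \eqref{eq:far}, for each $t$, a sample is both marked and not close on $\x^t$ with probability at most $e^{-\kappa_i}\delta_i/8$.

Put $\nu_i=N_ie^{-\kappa_i}$. By the Chernoff bounds, at least $\nu_i/4$ samples are marked, except with probability $e^{-\nu_i/16}$. Likewise, for each $t$, at most $\delta_i\nu_i/4$ marked samples fail to be close on $\x^t$, except with probability $e^{-\delta_i\nu_i/24}$. By a union bound, all these events hold at all levels with probability at least $1-1/T$.

When they hold, the uniform distribution on the marked samples at each level is faithful for the given sequence. Its divergence from $\pi_i^1$ is at most $\ln(4N_i/\nu_i)=\kappa_i+\ln4\le2\kappa_i$. We apply Lemma~\ref{lm:general} conditionally on the samples and marks, and bound the sum as in the proof of Theorem~\ref{th:main}. The failure event adds at most $1$ to $\E[M]$, which is absorbed in $C$ because $D\ge1$. \qed

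\end{document}
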